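\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\bar{\mathcal X}}
\newcommand{\U}{\bar{\mathcal U}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}

\begin{document}

\title{State and Input Constrained Adaptive Control under Matched Uncertainty: Random Probing and a Nearly Tight Pairwise Feasibility Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when an adaptive controller can keep an uncertain continuous-time linear plant within prescribed state and input bounds. The state is measured exactly, the input matrix is known, and the unknown parameters are matched and lie in an arbitrary known compact set. A matched disturbance, no larger than the input limit, may react to the controller. The unmatched disturbance is a bounded external signal that does not. We define an index $J$ from the linear-quadratic regulators of single plants and pairs of plants. No controller meets the constraints with probability $1-p>1/2$ unless $J\le C_n$. Conversely, a saturated certainty-equivalence controller with random probing meets them for all time, with probability at least $1-p$, if $J\le c_nR^{-n}$. The constants depend only on the plant order $n$, and $R$ grows at most like $\log(1/p)$ plus the double logarithm of the normalized size of the uncertainty. Up to these factors, a family of plants is therefore feasible exactly when each of its pairs is. Without unmatched disturbances, feasibility of each single plant suffices for a deterministic controller, up to a factor depending only on $n$. A fourth-order example shows that in general neither the pairs nor the randomization can be dropped.
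\end{abstract}

\section{Introduction}

An adaptive controller for a safety-critical plant must respect its state and actuator limits while it is still learning. The designer therefore needs to know whether given limits are compatible with the uncertainty and the disturbances. The difficulty of telling whether an objective is practical for an unknown plant is among the fundamental problems of adaptive control listed in \cite{anderson}.

Many designs come with sufficient conditions. State constraints have been handled by barrier Lyapunov functions \cite{tee} and safety filters \cite{fisher}, saturation by modified adaptive laws \cite{karason}, and both together by adaptive predictive control \cite{dey,koehler}. For a known plant, feasibility is characterized by controlled invariant sets \cite{blanchini}.

Our starting point is the work of Ghosh and Bhasin \cite{ghosh} on constrained model reference adaptive control (MRAC). They seek an analytical relation between the state, input and disturbance bounds, and propose an affine inequality as a sufficient condition for one controller. Such a condition leaves the main question open. When it fails, we cannot tell whether the specification is impossible or the controller is merely conservative.

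Fundamental limits have mostly been studied in discrete time. Near-optimal dependence of the $\ell_2$-gain on the dimension is obtained for fully actuated systems in \cite{chen}, and a scalar minimax problem is solved exactly in \cite{ho}. The information available to a safe controller before it must commit is studied in \cite{saligrama}. Closest in form to our result is the sufficient $\ell_2$-gain condition of Rantzer \cite{rantzer}, which uses matrices indexed by pairs from a finite set of models. We know of no earlier condition for hard state and input constraints that is both necessary and sufficient, even approximately, for every compact set of matched uncertainties.

This paper gives such a condition for continuous-time plants with a measured state and a known input matrix. It identifies a single obstruction beyond feasibility of the individual plants. The disturbance may lead two plants, along a path on which they look alike, to a state where they need very different inputs. This is fatal when it can happen before a safe experiment separates them. The contributions are as follows.
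\begin{enumerate}
\item We express this race by an index $J$, and design a randomized controller that meets both constraints with probability at least $1-p$ whenever $J\le c_nR^{-n}$ (Theorem~\ref{th:suf}). The unmatched disturbance must not depend on the controller's random choices, and the matched one must be within the input limit.
\item We prove that $J\le C_n$ is necessary for every controller (Theorem~\ref{th:nec}). Feasibility is thus determined by pairs of plants, up to a factor that grows only as a power of the double logarithm of the uncertainty (Corollary~\ref{co:pairs}).
\item With matched disturbances only, we show that adaptation costs a factor depending on $n$ alone and needs no randomization (Corollary~\ref{co:matched}). With unmatched disturbances, the cost of adaptation and the further cost of determinism are both unbounded (Proposition~\ref{pr:ex}).
\end{enumerate}

Several ideas are borrowed. Tightness of two-point lower bounds is a theme of \cite{donoho} in statistics. Acting on a model consistent with the data follows \cite{hole}. Identification by random inputs and Cayley--Hamilton prefiltering under non-stochastic noise appears in \cite{simchowitz}. We also use barycentric spanners \cite{awerbuch} and input shaping \cite{singer}.

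Throughout, $\|\cdot\|$ is the Euclidean or induced norm, $(x,v)$ is a stacked vector, and $B^\dagger=(B^TB)^{-1}B^T$. Signals are measurable, and bounds on them hold almost everywhere. The letter $C$ denotes a constant that depends only on $n$ and may change between occurrences. Constants with subscripts are fixed and also depend only on $n$.

\section{Problem Formulation}

Consider the plant
\begin{equation}
\dot x=Ax+B(u+w)+d,\qquad x(0)=x_0, \label{plant}
\end{equation}
with measured state $x(t)\in\mathbb R^n$ and input $u(t)\in\mathbb R^m$. The matrix $B$ is known and has full column rank. The disturbance has been split into a matched part $Bw$ and an unmatched part $d$ with $B^Td=0$.

\begin{assumption}\label{as:match}
$A=A_K\triangleq A_r-BK$, where $A_r$ is a known Hurwitz matrix and $K$ is an unknown element of a known compact set $\cK\subset\mathbb R^{m\times n}$ of diameter $\bar\Delta$.
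\end{assumption}

\begin{assumption}\label{as:dist}
$x_0\in\mathcal X_0$ and $d(t)\in\cD$, where $\mathcal X_0\subset\mathbb R^n$ and $\cD\subset\ker B^T$ are known, compact, convex and symmetric about the origin. Also $\|w(t)\|\le\bar w$, where $\bar w$ is known and $0<\bar w\le\U$.
\end{assumption}

Data $(x_0,d)$ and signals $w$ that satisfy Assumption~\ref{as:dist} are called admissible. The user prescribes the numbers $\X,\U>0$ in the following constraints.

\noindent\textbf{State Constraint:} $\|x(t)\|<\X$ for all $t\ge0$.

\noindent\textbf{Input Constraint:} $\|u(t)\|\le\U$ for all $t\ge0$.

A controller is a causal map from $x$ to $u$ that may depend on a random seed. For each seed, plant and admissible $(x_0,d,w)$, we require the closed loop to have a unique solution on every interval $[0,T]$.

\begin{definition}
Let $0<p<1/2$. The bounds $(\X,\U)$ are \emph{$p$-feasible} for $\cK$ if some controller has the following property. For each $K\in\cK$ and each admissible $(x_0,d)$, there is a set of seeds of probability at least $1-p$ on which both constraints hold for every admissible $w$.
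\end{definition}

Thus $d$ is an arbitrary function of time fixed before the seed is drawn. The signal $w$ may depend on everything, so it covers bounded matched nonlinearities. Deterministic controllers that are always safe are a special case.

\begin{remark}
Tracking constraints fit the same form. Let $\dot x_r=A_rx_r+BK_rr$ be a known reference model. The state $(x-x_r,x_r)$ obeys (\ref{plant}) with input $u-K_rr$, parameter $[K\ \ K]$ and unmatched disturbance $(d,BK_rr)$. The two blocks of the state may be scaled separately.
\end{remark}

\section{Proposed Methodology}

\subsection{Feasibility Index}

Each pair $(A_K,B)$ is stabilizable. Let $P_K>0$ be the stabilizing solution of
\begin{equation}
A_K^TP_K+P_KA_K-\U^2P_KBB^TP_K+\X^{-2}I=0, \label{are}
\end{equation}
which depends continuously on $K$. The regulator gain and the Hurwitz closed-loop matrix are
\[
F_K=-\U^2B^TP_K,\qquad H_K=A_K+BF_K.
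\]
Let $\xi_K$ be the response of this loop to the external data,
\[
\dot\xi_K=H_K\xi_K+d,\qquad \xi_K(0)=x_0.
\]
The states that probing can reach in time $T$ form the set
\[
\cR_K(T)=\Big\{\int_0^Te^{H_Kt}By(t)\,dt:\ \|y(t)\|\le\U\Big\}.
\]
It is compact, convex, symmetric and increasing in $T$. For a matrix $Z$, write $|Z|_{K,T}=\max\{\|Zc\|:c\in\cR_K(T)\}$.

For $K,L\in\cK$ and $T>0$, define
\begin{align*}
\gamma&=\sup_{K,x_0,d,t}\big\|\big(\xi_K(t)/\X,\ F_K\xi_K(t)/\U\big)\big\|,\\
\mu(K,L,T)&=|L-K|_{K,T}/\bar w,\\
\kappa(K,L,T)&=\sup_{x_0,d}\big\{\|(F_L-F_K)\xi_K(T)\|/\U:\\
&\qquad\qquad\|(L-K)\xi_K\|\le\bar w\text{ on }[0,T]\big\},
\end{align*}
where $(x_0,d)$ ranges over admissible data. The number $\gamma$ is the peak of the regulator of a known plant. The \emph{visibility} $\mu$ measures how well probing separates two plants within time $T$. The \emph{conflict} $\kappa$ is the largest disagreement between their regulators that can build up unnoticed in that time. With $1/0=\infty$, the feasibility index is
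\begin{equation}
J=\max\Big\{\frac{\bar w}{\U},\ \gamma,\ \sup_{K,L,T}\min\Big\{\frac1\mu,\ \kappa\Big\}\Big\}. \label{J}
\end{equation}
Since $F_K$ depends on the bounds only through $\U/\X$,
\begin{equation}
J(a\X,a\U)=J(\X,\U)/a,\qquad a>0. \label{hom}
\end{equation}
Finally, with $\#\cK$ the possibly infinite cardinality of $\cK$, put
\begin{align}
M&=\min\{\#\cK,\ 2+n\log_2(1+2n\bar\Delta\X/\bar w)\},\nonumber\\
R&=\lceil\log_2(nM/p)\rceil. \label{R}
\end{align}

\subsection{Saturated Controller Design}

The control law is
\begin{equation}
u(t)=\mathrm{sat}_{\U}\big(F_{\hat K(t)}x(t)+\rho(t)\big), \label{law}
\end{equation}
where $\mathrm{sat}_{\U}$ is the radial projection onto the ball of radius $\U$, $\hat K$ is an estimate and $\rho$ is a probing signal.

\emph{Update period.} Fix $\tau>0$ so small that, for all $K,L\in\cK$,
\begin{equation}
|L-K|_{K,\tau}\le\bar w,\qquad \|F_L(x(t)-x(T))\|\le\bar w. \label{tau}
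\end{equation}
The second bound is required for $T\le t\le T+\tau$ along every solution of (\ref{plant}) with admissible disturbances, $\|u\|\le\U$ and $\|x(T)\|\le\X$. Such a $\tau$ exists by compactness.

\emph{Estimate.} Let $\cK(T)$ be the set of $L\in\cK$ such that
\[
\|B^\dagger(\dot x-A_rx)+Lx-u\|\le\bar w\quad\text{on }[0,T].
\]
This set is determined by the past of $x$ and $u$, and it decreases with $T$. The vector inside the norm equals $w+(L-K)x$. Hence $K\in\cK(T)$, and for $T>0$,
\begin{equation}
\|(L-K)x(t)\|\le2\bar w,\qquad L\in\cK(T),\ t\le T. \label{cons}
\end{equation}
At each update time $T=0,\tau,2\tau,\dots$, choose $\hat K\in\cK(T)$ by any fixed rule and hold it until the next update.

\emph{Probing.} Put $\rho=0$ on $[0,\tau)$. For $k\ge0$, epoch $k$ is the interval $[t_k,t_{k+1})$ with $t_k=2^k\tau$. Let
\[
K_k=\hat K(t_k),\qquad h_k=\frac{t_k}{n^2(n+1)R},\qquad\lambda=\frac1{12n}.
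\]
Choose $z_1,\dots,z_n\in\cR_{K_k}(h_k)$ such that every point of this set is a combination of the $z_i$ with coefficients in $[-1,1]$. By Cramer's rule, it suffices to take points that maximize the absolute determinant in the span of the set, padded with zeros if needed. Let $\varphi_i$, with $\|\varphi_i\|\le\U$, steer $\dot c=H_{K_k}c+B\varphi_i$ from $0$ to $z_i$ in time $h_k$.

The epoch is divided into $nR$ rounds, with $R$ rounds assigned to each $i$ in a fixed order. Each round consists of $n+1$ trials of length $nh_k$. In a trial assigned to $i$, we set $\rho=0$ except during the last $h_k$ time units, when $\rho=\lambda\sigma\varphi_i$, shifted to that interval. The signs $\sigma=\pm1$ of the trials are independent and equiprobable. They are the only random choices.

\subsection{Constraint Satisfaction}

In the lemmas and in the proofs of the general results, we divide $x,d$ by $\X$ and $u,w$ by $\U$, so that $\X=\U=1$. This leaves $J$ and $R$ unchanged. For a Hurwitz matrix $H$ and $h>0$, the characteristic polynomial of $e^{Hh}$ has its roots in the unit disc. Its coefficients therefore satisfy
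\begin{equation}
\sum_{j=0}^n\chi_je^{jHh}=0,\qquad\chi_n=1,\qquad\sum_{j=0}^n|\chi_j|\le2^n. \label{CH}
\end{equation}

The first lemma links the constraints to the regulator.

\begin{lemma}\label{le:lq}
Let $g(t)=(e^{H_Kt}B,\,F_Ke^{H_Kt}B)$.
\begin{enumerate}
\item[(a)] $\int_0^\infty\|g\|\,dt\le2n$. In particular, $\|(c,F_Kc)\|\le2n$ for all $c\in\cR_K(T)$.
\item[(b)] If $\dot x=A_Kx+Bv$ and $\|(x,v)\|\le a$ on $[0,\infty)$, then $\|F_Kx(0)\|\le2na$.
\end{enumerate}
\end{lemma}

\begin{proof}
Along $\dot x=A_Kx+Bv$, equation (\ref{are}) gives
\[
\tfrac{d}{dt}x^TP_Kx=\|v-F_Kx\|^2-\|(x,v)\|^2.
\]
So the stable system from $v-F_Kx$ to $(x,v)$ is an $L^2$ isometry. It has at most $n$ nonzero Hankel singular values, each at most one. For a stable finite-dimensional system, the $L^1$ norm of the strictly proper part of the impulse response is at most twice the sum of these values \cite{glover,zhou}. This proves (a).

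Equation (\ref{are}) also gives $\frac{d}{dt}P_Kx=-H_K^TP_Kx-x-F_K^Tv$. Multiply by $B^Te^{H_K^Tt}$ and integrate to obtain $-F_Kx(0)=\int_0^\infty g^T(x,v)\,dt$. Now (b) follows from (a).
\end{proof}

The second lemma allows short experiments to predict longer ones.

\begin{lemma}\label{le:growth}
For $s\ge1$, $\cR_K(sT)\subset Cs^n\cR_K(T)$. Moreover, for any $Z$ and $x$,
\[
\max_{0\le t\le sT}\|Ze^{H_Kt}x\|\le Cs^n\max_{0\le t\le T}\|Ze^{H_Kt}x\|.
\]
\end{lemma}

\begin{proof}
Let $h=T/n$ and $\Phi=e^{H_Kh}$. Write the remainder of $z^j$ modulo the characteristic polynomial of $\Phi$ in Newton's form. The nodes lie in the unit disc. Hence the divided difference of order $k$ has modulus at most $\binom jk$, and the $k$th Newton polynomial has absolute coefficient sum at most $2^k$. Thus
\[
\Phi^j=\sum_{k=0}^{n-1}\beta_{jk}\Phi^k,\qquad\sum_k|\beta_{jk}|\le C(1+j)^{n-1},
\]
with real $\beta_{jk}$. The second claim follows by writing $t=jh+t'$ with $0\le t'<h$. For the first, note that $\cR_K(sT)\subset\sum_{j<\lceil sn\rceil}\Phi^j\cR_K(h)$, and that $\Phi^k\cR_K(h)\subset\cR_K(T)$ for $k<n$.
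\end{proof}

The third lemma is the main estimate. If probing cannot separate two plants over a long horizon, their regulators nearly agree on everything that probing reaches over a shorter one. The two parameters need not be close.

\begin{lemma}\label{le:agree}
There is $\eta_0>0$, depending only on $n$, such that if $\eta\triangleq|L-K|_{K,S}\le\eta_0$ and $0<T\le S$, then
\[
|F_L-F_K|_{K,T}\le C(\eta+T/S).
\]
\end{lemma}

\begin{proof}
Put $\Delta=L-K$ and $W=(P_K+P_L)^{1/2}$. We first show that
\begin{equation}
|\Delta|_{L,S}\le C\eta,\qquad|W|_{K,S}+|W|_{L,S}\le C\sqrt S. \label{loops}
\end{equation}
Let $Q\in\{K,L\}$ and $x^*\in\cR_Q(S)$. Take $y$ supported in $[0,S]$, with $\|y\|\le1$, that steers $\dot c=H_Qc+By$ from $0$ to $x^*$. Replace $y$ by $\sum_{j=0}^n\chi_{n-j}y(t-jS)$, with the coefficients (\ref{CH}) of $e^{H_QS}$. Then $c(S)=x^*$ still holds, and $c$ vanishes after time $(n+1)S$.

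This $c$ is an undisturbed trajectory of both $(A_K,B)$ and $(A_L,B)$, with inputs $v_K$ and $v_L=v_K+\Delta c$. By Lemma~\ref{le:lq}(a), $\|(c,v_Q)\|\le C$. Let $Y=\sup\|v_K-F_Kc\|$, which is finite. Lemma~\ref{le:growth} gives $\|\Delta c\|\le C\eta Y$. So $(c,v_K)$ and $(c,v_L)$ are both bounded by $C(1+\eta Y)$. Lemma~\ref{le:lq}(b), applied at each time, yields $Y\le C(1+\eta Y)$. For small $\eta_0$ we conclude that $Y\le C$.

It follows that $x^*\in C\cR_K(S)$. Also, in both plants $x^*$ is brought to zero in time $nS$ with state and input bounded by $C$. Since $P_K$ and $P_L$ give the optimal quadratic costs, $\|Wx^*\|^2\le CS$. This proves (\ref{loops}).

If $Z$ has at most $n$ rows, summing over the rows gives $\int_0^S\|Ze^{H_Qt}B\|\,dt\le n|Z|_{Q,S}$. Averaging over $\theta\in[0,S]$, and using (\ref{loops}) and Lemma~\ref{le:growth}, we find $\theta$ with
\begin{equation}
\|We^{H_L\theta}B\|+\frac1T\int_\theta^{\theta+T}\!\|We^{H_Kt}B\|\,dt\le\frac C{\sqrt S}. \label{theta}
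\end{equation}
Let $\Pi=P_L-P_K$. The two Riccati equations give
\[
H_L^T\Pi+\Pi H_K=-F_L^T\Delta-\Delta^TF_K.
\]
Since $F_K-F_L=B^T\Pi$, integration yields
\begin{align*}
(F_K-F_L)x={}&(e^{H_L\theta}B)^T\,\Pi\,e^{H_K\theta}x\\
&+\int_0^\theta(F_Le^{H_Lt}B)^T\Delta e^{H_Kt}x\,dt\\
&+\int_0^\theta(\Delta e^{H_Lt}B)^TF_Ke^{H_Kt}x\,dt.
\end{align*}
Take $x\in\cR_K(T)$. As $-W^2\le\Pi\le W^2$, (\ref{theta}) bounds the first term by $CT/S$. For $t\le\theta$ we have $e^{H_Kt}x\in\cR_K(2S)$, so $\|\Delta e^{H_Kt}x\|\le C\eta$ and $\|F_Ke^{H_Kt}x\|\le2n$. By Lemma~\ref{le:lq}(a) and (\ref{loops}), each integral is at most $C\eta$.
\end{proof}

\begin{theorem}\label{th:suf}
There is $c_n>0$, depending only on $n$, with the following property. Let Assumptions~\ref{as:match} and \ref{as:dist} hold, together with
\begin{enumerate}
\item[\textbf{F1:}] $J\le c_nR^{-n}$, with $J$ and $R$ given by (\ref{J}) and (\ref{R}).
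\end{enumerate}
Then, for each $K\in\cK$ and admissible $(x_0,d)$, there is an event of probability at least $1-p$ on which the controller (\ref{law}) ensures the following for every admissible $w$.
\begin{enumerate}
\item[\textbf{P1:}] $\|x(t)\|<\X$ for all $t\ge0$.
\item[\textbf{P2:}] $\|u(t)\|<\U$ for all $t\ge0$, so the saturation is never active.
\end{enumerate}
In particular, $(\X,\U)$ is $p$-feasible for $\cK$.
\end{theorem}

\begin{proof}
Fix $K$ and $(x_0,d)$. Put $c=x-\xi_K$ and $e=u+w-F_Kx-\rho$. Then
\begin{equation}
\dot c=H_Kc+B(\rho+e),\qquad c(0)=0. \label{c}
\end{equation}
We will show that $e$ stays much smaller than the probing amplitude $\lambda$.

\emph{Step 1: Good epochs.} Consider a round of epoch $k$, with trials starting at $s_0,\dots,s_n$ and signs $\sigma_0,\dots,\sigma_n$. Write $h=h_k$, take the coefficients (\ref{CH}) of $e^{H_Kh}$, and put
\[
q_l=\sum_{j=0}^n\chi_j\,\xi_K(s_l+jh),\qquad l=0,\dots,n.
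\]
These $n+1$ vectors in $\mathbb R^n$ depend neither on the signs nor on $w$. Fix numbers $b_l$ with $\sum b_lq_l=0$ and $\max|b_l|=1$. Call the round good if $|\sum b_l\sigma_l|\ge1$.

Flipping a sign with $|b_l|=1$ changes the sum by $2$, so a round is good with probability at least $1/2$. Call an epoch good if it has a good round for every $i$. An epoch fails to be good with probability at most $n2^{-R}\le p/M$.

\emph{Step 2: What a good epoch reveals.} We claim that there are $\varepsilon\in(0,1/4]$ and $C_1$, depending only on $n$, for which the following holds. If epoch $k$ is good, $\|e\|\le4\varepsilon\lambda$ during it, and
\begin{equation}
|K_k-K|_{K,h}\le\varepsilon,\qquad|F_{K_k}-F_K|_{K,h}\le\varepsilon, \label{hyp}
\end{equation}
then
\begin{equation}
|L-K|_{K,t_k}\le C_1R^n\bar w\quad\text{for all }L\in\cK(t_{k+1}). \label{learn}
\end{equation}

Let $\Delta=L-K$ and $a=|\Delta|_{K_k,h}$. By (\ref{hyp}), the response of $(H_K,B)$ on $[0,h]$ to an input bounded by one is also the response of $(H_{K_k},B)$ to an input that differs by at most $2\varepsilon$. Hence $|\Delta|_{K,h}\le2a$. Likewise, the endpoint $\tilde z_i$ that $\varphi_i$ produces in $(H_K,B)$ satisfies $\|\Delta(\tilde z_i-z_i)\|\le2\varepsilon a$.

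Take a good round assigned to $i$. In each trial, (\ref{CH}) removes the free response of (\ref{c}) from $c(s_l)$, and leaves
\[
\sum_{j=0}^n\chi_j\,x(s_l+jh)=q_l+\lambda\sigma_l\tilde z_i+\omega_l.
\]
The term $\omega_l$ is caused by $e$. It lies in $2^{n+2}\varepsilon\lambda\cR_K(nh)$, which is contained in $C\varepsilon\lambda\cR_K(h)$ by Lemma~\ref{le:growth}.

Multiply by $b_l\Delta$ and sum over $l$. The $q_l$ cancel, and (\ref{cons}) bounds the left side by $C\bar w$. Thus $\|\Delta\tilde z_i\|\le C\bar w+C\varepsilon a$. By the choice of the $z_i$,
\[
a\le\sum_i\|\Delta z_i\|\le C\bar w+C\varepsilon a.
\]
Fix $\varepsilon$ so that the last term is at most $a/2$. Then $|\Delta|_{K,h}\le C\bar w$. Since $t_k/h=n^2(n+1)R$, Lemma~\ref{le:growth} gives (\ref{learn}).

\emph{Step 3: Only $M$ epochs matter.} We mark at most $M$ epochs, independently of the signs and of $w$, so that the following holds. If (\ref{learn}) is true for every marked epoch $j\le k$, then
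\begin{equation}
|L-K|_{K,t_{k+1}}\le\Theta\bar w\quad\text{for all }L\in\cK(t_{k+1}), \label{know}
\end{equation}
where $\Theta=C_2R^n\ge1$. By Lemma~\ref{le:growth}, it suffices to bound $|L-K|_{K,t_k}$ by $CR^n\bar w$.

Suppose first that $M=\#\cK$. For each $L$, mark the first epoch $j$, if any, with $|L-K|_{K,t_j}>C_1R^n\bar w$. If $j\le k$, then (\ref{learn}) excludes $L$ from $\cK(t_{k+1})$. This gives the bound.

Otherwise $\bar\Delta>0$. Let $\cS_k$ be the sum of $\cR_K(t_k)$ and the ball of radius $\bar w/\bar\Delta$. Let $\delta_k$ be the largest absolute determinant of $n$ vectors from $\cS_k$. This sequence is nondecreasing, and by Lemma~\ref{le:lq}(a) it lies between $(\bar w/\bar\Delta)^n$ and $(2n+\bar w/\bar\Delta)^n$. Mark the first epoch at which $\lfloor\log_2\delta_k\rfloor$ takes each of its values. There are at most $M$ marks.

If $j$ is the last mark not exceeding $k$, then $\delta_k<2\delta_j$, and Cramer's rule gives $\cS_k\subset2n\cS_j$. For $L\in\cK(t_{k+1})$, (\ref{learn}) bounds $\|(L-K)z\|$ by $(C_1R^n+1)\bar w$ on $\cS_j$. This again gives the bound.

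By Step 1, all marked epochs are good with probability at least $1-p$. This event does not depend on $w$, and we assume it from now on.

\emph{Step 4: Induction.} We prove for every $k\ge0$ that
\begin{enumerate}
\item[(i)] $\|e\|\le4\varepsilon\lambda$ and $\|u\|<1$ on $[0,t_k)$;
\item[(ii)] $|L-K|_{K,t_k}\le\Theta\bar w$ for all $L\in\cK(t_k)$.
\end{enumerate}
Recall that $\bar w,\gamma\le J$. By F1, $\Theta J\le C_2c_n$, which can be made as small as needed by the choice of $c_n$.

For $k=0$, (ii) follows from (\ref{tau}). Since $\|(x_0,F_Lx_0)\|\le\gamma$ for every $L\in\cK$, (\ref{tau}) also gives $\|u\|\le2J$ and $\|e\|\le5J$ on $[0,\tau)$. This proves (i).

Assume (i) and (ii) for $k$. Apply Lemma~\ref{le:agree} with $T=t_{k+1}$, and with $S/T$ a constant so large that its term $CT/S$ is at most $\varepsilon/2$. By (ii) and Lemma~\ref{le:growth}, $\eta\le C\Theta J$. For small $c_n$, every $L\in\cK(t_k)$ therefore satisfies
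\begin{equation}
\begin{aligned}
|L-K|_{K,t_{k+1}}&\le C\Theta\bar w\le\varepsilon,\\
|F_L-F_K|_{K,t_{k+1}}&\le\varepsilon.
\end{aligned}\label{small}
\end{equation}

Let $T$ be an update time in epoch $k$, and suppose the bounds in (i) hold on $[0,T)$. Put $L=\hat K(T)$. By (\ref{c}), $c(t)\in2\lambda\cR_K(T)$ for $t\le T$. Hence
\begin{equation}
\|(x(t),F_Kx(t))\|\le J+4n\lambda=J+\tfrac13,\quad t\le T. \label{xb}
\end{equation}
From (\ref{cons}), (\ref{small}) and $\xi_K=x-c$, we get $\|(L-K)\xi_K\|\le C_3\Theta\bar w$ on $[0,T]$, with $C_3\ge1$.

Also, (\ref{small}) gives $\mu(K,L,T)\le C\Theta<1/J$. The definition of $J$ then forces $\kappa(K,L,T)\le J$. Apply this to the admissible data $(x_0,d)/(C_3\Theta)$, and add the contribution of $c$:
\[
\|(F_L-F_K)x(T)\|\le C_3\Theta J+2\varepsilon\lambda.
\]
By (\ref{tau}) and (\ref{xb}), the argument of the saturation on $[T,T+\tau)$ has norm at most $\frac13+2\lambda+C\Theta J<1$. So $e=w+(F_L-F_K)x$ on this interval, and
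\[
\|e\|\le3\bar w+C_3\Theta J+2\varepsilon\lambda\le4\varepsilon\lambda.
\]

Repeating this over the update times of the epoch proves (i) for $k+1$. Since (\ref{small}) implies (\ref{hyp}), Step 2 applies to every marked epoch up to $k$. Then (\ref{know}) is (ii) for $k+1$, and the induction is complete. P2 is part of (i), and P1 follows from (\ref{xb}).
\end{proof}

\section{Feasibility Analysis}

We now show that the same index limits every controller.

\begin{theorem}\label{th:nec}
Under Assumptions~\ref{as:match} and \ref{as:dist}, if $(\X,\U)$ is $p$-feasible for $\cK$ for some $p<1/2$, then $\gamma\le27n^2$ and $J\le C_n$, where $C_n$ depends only on $n$.
\end{theorem}

\begin{proof}
Call a trajectory safe if it meets both constraints for all time. We first show that every safe trajectory of a plant $K\in\cK$ satisfies
\begin{equation}
\|F_Kx(t)\|\le8n,\qquad t\ge0. \label{viab}
\end{equation}
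Along it, $\|(x,u+w)\|\le\sqrt5$. By feasibility, the same plant has a safe trajectory from the origin with $w=0$ and the shifted disturbance $d(t+\cdot)$. Subtract this from the part of the given trajectory after time $t$. The result is an undisturbed trajectory from $x(t)$, bounded by $\sqrt5+\sqrt2<4$. Lemma~\ref{le:lq}(b) gives (\ref{viab}).

For any admissible $(x_0,d)$, take a safe trajectory with $w=0$. Then $\|u-F_Kx\|\le9n$, so
\begin{equation}
x(t)-\xi_K(t)\in9n\cR_K(t). \label{dec}
\end{equation}
Lemma~\ref{le:lq}(a) yields $\gamma\le9n+18n^2\le27n^2$.

As $\bar w\le1$, it remains to bound $\kappa(K,L,T)$ when $\mu(K,L,T)\le\min\{\eta_0,1/(18n)\}$. Take any data allowed in the definition of $\kappa$ and halve them. Then $\|(L-K)\xi_K\|\le\bar w/2$ on $[0,T]$. Since $p<1/2$, some seed is safe with these data for both plants and all $w$.

Run plant $K$ with this seed and $w=0$. By (\ref{dec}), $\|(L-K)x\|\le\bar w$ on $[0,T]$. On this interval, the same $(x,u)$ is therefore the closed-loop solution of plant $L$ with the admissible disturbance $w=(L-K)x$. It continues as a safe trajectory of $L$. So (\ref{viab}) holds at time $T$ for both gains. By (\ref{dec}) and Lemma~\ref{le:agree} with $S=T$,
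\[
\|(F_L-F_K)\xi_K(T)\|\le16n+9n|F_L-F_K|_{K,T}\le C.
\]
Undoing the halving gives $\kappa(K,L,T)\le2C$.
\end{proof}

The proof needs no elaborate adversary. It uses only $w=0$ and the static nonlinearity $w=\mathrm{sat}_{\bar w}((L-K)x)$.

By (\ref{hom}), the two theorems locate the boundary of the feasible region along every ray of the $(\X,\U)$ plane, within the range $\U\ge\bar w$. They also reduce the problem to pairs.

\begin{corollary}\label{co:pairs}
Let Assumptions~\ref{as:match} and \ref{as:dist} hold. If $(\X,\U)$ is $p$-feasible for every subset of $\cK$ with at most two elements, then $(\Lambda\X,\Lambda\U)$ is $p$-feasible for $\cK$, with $\Lambda=CR^n$.
\end{corollary}

\begin{proof}
The index of $\cK$ is the supremum of the indices of these subsets, so $J\le C_n$. Take $\Lambda=C'R^n$ with $C'\ge4$. Scaling both bounds by $\Lambda$ divides $J$ by $\Lambda$. It multiplies $M$ by at most $1+n\log_2\Lambda$, so the new value of $R$ is at most $CR\log_2C'$. Hence F1 holds once $C'$ is large enough in terms of $n$.
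\end{proof}

\subsection*{Special Case 1: Known plant}

If $\cK=\{K\}$, then $\kappa=0$ and $J=\max\{\bar w/\U,\gamma\}$. By Lemma~\ref{le:lq}(a), the linear law $u=F_Kx$ gives $\|(x/\X,u/\U)\|\le\gamma+2n\bar w/\U$. So whenever any controller meets the constraints, this regulator exceeds them by a factor of at most $29n^2$.

\subsection*{Special Case 2: Only matched disturbances}

\begin{corollary}\label{co:matched}
Let Assumptions~\ref{as:match} and \ref{as:dist} hold with $\cD=\{0\}$. If $(\X,\U)$ is $p$-feasible for each single plant in $\cK$, then one deterministic controller meets the bounds $(C\X,C\U)$ for all $K\in\cK$ and all admissible $x_0$ and $w$.
\end{corollary}

\begin{proof}
By Theorem~\ref{th:nec}, $\gamma\le27n^2$. We show that $\kappa\le C$. Suppose that $\|(L-K)\xi_K\|\le\bar w$ on $[0,T]$. Since $\xi_K(t)=e^{H_Kt}x_0$, Lemma~\ref{le:growth} gives $\|(L-K)\xi_K\|\le C$ on $[0,nT]$.

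Both $\xi_L$ and $\xi_K$ are undisturbed trajectories of plant $L$, with inputs $F_L\xi_L$ and $(F_K+L-K)\xi_K$. Their difference starts at the origin, and we extend it by zero to negative times. With the coefficients (\ref{CH}) of $e^{H_KT}$, the function
\[
\tilde x(t)=\xi_L(t)+\sum_{j=0}^n\chi_{n-j}\,(\xi_K-\xi_L)(t-jT)
\]
is again an undisturbed trajectory of $L$, and $\tilde x(T)=\xi_K(T)$. For $t\ge nT$, the terms in $\xi_K$ cancel, both in the state and in the input. So $\tilde x$ and its input are bounded by $C$ for all time. Lemma~\ref{le:lq}(b) gives $\|F_L\xi_K(T)\|\le C$. Hence $\kappa\le C$ and $J\le C$.

In Step 1 of the proof of Theorem~\ref{th:suf}, all $q_l$ now vanish by (\ref{CH}). With $b=(1,0,\dots,0)$, every round is good. That proof therefore works with $R=1$ and all signs equal to $+1$. Scaling by (\ref{hom}) finishes the argument.
\end{proof}

\begin{remark}
For fixed $K,L,T$, maximizing one coordinate of $(F_L-F_K)\xi_K(T)$ is a convex optimal control problem. So $m$ such problems determine $\kappa$ within a factor $\sqrt m$. The quantities $\mu$ and $\gamma$ are estimated in the same way from integrals of matrix exponentials. The outer supremum in (\ref{J}) is finite-dimensional but in general nonconvex, and we make no claim about its complexity.
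\end{remark}

\begin{remark}
Condition C1 of \cite{ghosh} can be met for any state bound by raising $\U$. However, a state obeying $\dot x_1=-x_1+d_1$ can be driven towards the disturbance bound under every input. With unmatched disturbances, C1 therefore needs an additional lower bound on $\X$. In (\ref{J}), this role is played by $\gamma$.
\end{remark}

\section{Illustrative Example}

We show that Corollary~\ref{co:matched} does not extend to unmatched disturbances, and that Theorem~\ref{th:suf} does not extend to deterministic controllers. Let $N\ge8$ and $\epsilon\in\{0,1/N\}$, and consider the two plants $\theta=\pm1$ given by
\begin{align*}
\dot x_1&=x_1+u_1+w_1+\theta\psi,\quad\psi=x_2-Nx_3+\epsilon x_4,\\
\dot x_2&=-x_2+2Nx_3+d_2,\\
\dot x_3&=-x_3+d_3,\\
\dot x_4&=-x_4+u_2+w_2.
\end{align*}
Take $x_0=0$, $d_2^2+d_3^2\le1$ and $0<\bar w\le\min\{1,\U\}$. Assumption~\ref{as:match} holds, with $A_r$ obtained by replacing the first row of $A$ by $(-1,0,0,0)$. The disturbance used below is a zero-dynamics attack in the sense of \cite{teixeira}.

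\begin{proposition}\label{pr:ex}
For this example the following hold.
\begin{enumerate}
\item[(a)] Each plant alone can be kept within $(\X,\U)=(10N,4)$.
\item[(b)] If $\epsilon=0$, then $p$-feasibility for the pair requires $\U\ge(N-7)/24$, whatever $\X$ is.
\item[(c)] If $\epsilon=1/N$, every deterministic controller for the pair still requires $\U\ge(N-7)/24$. Yet for each $N$ and all sufficiently small $\bar w$, the bounds $(10\Lambda N,4\Lambda)$ are $p$-feasible, where $\Lambda$ depends only on $p$.
\end{enumerate}
\end{proposition}

\begin{proof}
The unstable mode $\zeta_\theta=x_1+\theta(x_2+\epsilon x_4)/2$ of plant $\theta$ satisfies
\[
\dot\zeta_\theta=\zeta_\theta+u_1+w_1+\tfrac\theta2\big(d_2+\epsilon(u_2+w_2)\big).
\]
With $u=(-2\zeta_\theta,0)$ we get $|\zeta_\theta|\le2$, $|x_3|,|x_4|\le1$, $|x_2|\le2N+1$ and $|x_1|\le N+3$. This proves (a).

On a safe trajectory, $\zeta_\theta$ is bounded, which requires $|\zeta_\theta|\le3\U+1/2$. A state lying on safe trajectories of both plants must therefore satisfy
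\begin{equation}
|Nx_3+\psi|=|\zeta_1-\zeta_{-1}|\le6\U+1. \label{both}
\end{equation}
For the lower bounds we may assume $\U\le N/4$. Run plant $\theta=1$ with $w=0$. On $[0,\log N]$ apply
\[
d_2(t)=\tfrac14-\epsilon u_2(t-\bar w),\qquad d_3(t)=\frac{2e^t-1}{4N},
\]
where $u_2=0$ at negative times, and put $d=0$ afterwards. Both components are at most $1/2$ in magnitude.

In case (b) this is a fixed signal, and we choose a seed that is safe for both plants. For a deterministic controller, the delay defines $d$ step by step as a fixed function of time. In either case, on $[0,\log N]$,
\[
Nx_3=\frac{e^t-1}4,\qquad\psi=\epsilon\big(x_4(t)-x_4(t-\bar w)\big).
\]
Since $|\dot x_4|\le2\U$, we have $|\psi|\le\bar w/2$. So the same trajectory is produced by plant $\theta=-1$ with $w=(2\psi,0)$. At $t=\log N$, (\ref{both}) gives $\U\ge(N-7)/24$.

It remains to prove the last claim of (c). Evaluate $J$ at $(10N,4)$. By (a) and Theorem~\ref{th:nec}, $\gamma\le C$. Since $x_0=0$, there is $T_0>0$, independent of $\bar w$, such that $\kappa\le1$ for $T\le T_0$. For the two distinct plants, $(L-K)B\ne0$. Hence $\mu\ge1$ for $T\ge T_0$ once $\bar w$ is small. Thus $J\le C$. As $M\le2$, the claim follows from (\ref{hom}) and Theorem~\ref{th:suf}.
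\end{proof}

\section{Conclusion}

For matched parametric uncertainty, a matched disturbance within the input limit and an external unmatched disturbance, one index built from pairs of plants determines which state and input bounds can be met with high probability. The gap between the necessary and the sufficient condition is $CR^n$, and a certainty-equivalence regulator with random probing attains the sufficient one.

The constants are large and have not been optimized. The controller relies on exact state measurements, keeps probing, and is not claimed to achieve asymptotic tracking. It remains open whether the double logarithm is needed, and which condition governs deterministic controllers under unmatched disturbances.

\end{document}
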